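\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xcolor,tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eS}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ASU}{\texttt{ASU}}
\newcommand{\Sign}{\texttt{sign}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{G-Net Consistency: A Short Proof of the Accuracy Guarantee\\
for Random Binary Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the network consistency theorem of Aghasi, Marshall,
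Pourmand and Whiting, which bounds the discrepancy between a floating-point
G-Net and its random binary embedding. The obstacle in this theorem is the
normalization between layers. We observe that an odd near-isometry sends the
unit sphere into a thin shell, where normalization barely moves a point. One
triangle inequality then replaces the three auxiliary lemmas of the original
proof. We also reprove the companion theorem that random weights satisfy the
near-isometry condition, using one moment estimate in place of a chain of
$F$-distribution, beta function and integral estimates. All proofs are
self-contained. They recover the original statements in full, and they remove
the logarithm of the width from the required hyperdimension.
\end{abstract}

\section{Introduction}
Hyperdimensional computing (HDC) represents data by long, often binary, vectors
and processes them with operations that are cheap in hardware
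\cite{kanerva,kleyko}. Its theoretical study relies on concentration of measure
\cite{thomas}. A standard way to produce such vectors is to keep the signs of a
Gaussian projection, an encoding also used in approximation algorithms
\cite{gw}, similarity search \cite{charikar}, and binary dimension reduction
\cite{oymak}.

Aghasi, Marshall, Pourmand and Whiting \cite{gnet} applied this encoding to an
entire neural network. Their G-Nets are trained in floating point and then
converted, with no further training, into embedded hyperdimensional (EHD)
G-Nets, which have binary weights. Their main theorem
\cite[Theorem 4.3]{gnet} states that the conversion errors of the layers
accumulate only additively, provided each layer is a near-isometry. It rests on
a bound for a single layer \cite[Theorem 4.1]{gnet}. Its hypothesis is justified
by a theorem on random weights \cite[Theorem 4.4]{gnet}, whose proof is the
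longest in that paper. We know of no other proof of the main theorem.

In this paper, we prove the main theorem by a shorter route and reprove the
results around it, so that no lemma of \cite{gnet} is assumed. The original
argument passes from distances to inner products, estimates the cosine between
two normalized outputs, and passes back to distances. We work with distances
throughout and only ask how far normalization moves each point.

The tools are classical, and our contribution is the way they are applied. We
use Hoeffding's lemma \cite{hoeffding} together with the hyperbolic cosine of a
norm, a device we take from Pinelis \cite{pinelis}. That convexity controls the
norm of a vector with dependent sub-Gaussian coordinates is well known; see,
e.g., \cite[Proposition 2.4]{zajkowski}. Bounding the effect of normalization by
the reverse triangle inequality is familiar from \cite{dunkl}, and is done for
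the sampling error in \cite[Lemma G.2]{gnet}. For random weights, we keep from
\cite{gnet} the reduction to a quadratic and a quartic form, and we use the
standard combination of a net with a Bernstein-type estimate \cite{vershynin}.
Uniform bounds on such empirical moments are studied in much greater generality
in \cite{guedon}.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:idea}
explains the idea of the proof. Section~\ref{sec:results} states the layer and
network results, each numbered as its counterpart in \cite{gnet}.
Section~\ref{sec:discussion} compares the arguments and lists limitations. The
Appendix contains the complete proofs.

\paragraph{Notations.}
We write $\eS^{p-1}$ and $\B_2^p$ for the Euclidean unit sphere and ball of
$\R^p$, and $\conv V$ for the convex hull of $V$. A Gaussian vector or matrix
has independent $\mathcal N(0,1)$ entries. Teletype functions act on each entry:
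$\ASU(t)=\frac2\pi\arcsin t$, $\texttt{RASU}=\texttt{ReLU}\circ\ASU$, and
$\texttt{TASU}_\kappa(t)=\tanh(\kappa\,\ASU(t))$. Normalization is denoted by
$\cP(y)=y/\|y\|_2$, and $\cP(0)$ is a fixed unit vector. This last choice does
not affect the results (see the end of Section~\ref{app:net}).

\section{Network Consistency Problem}\label{sec:problem}
We recall the setting of \cite[Section 4.1]{gnet}.

\begin{definition}[ASU G-Net and its embedding]\label{def:net}
For $\ell=1,\ldots,L$, let $W_\ell\in\R^{n_\ell\times n_{\ell-1}}$ have unit
rows, and let $G_\ell\in\R^{N_\ell\times n_{\ell-1}}$ be independent Gaussian
matrices. Starting from a fixed input $y_0=\tilde y_0\neq0$, the G-Net and the
EHD G-Net compute, respectively,
\[
y_\ell=\ASU\big(W_\ell\,\cP(y_{\ell-1})\big),\qquad
\tilde y_\ell=\Sign(W_\ell G_\ell^\top)\,
\Sign\big(G_\ell\,\cP(\tilde y_{\ell-1})\big).
\]
Their discrepancy after $\ell$ layers is
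$\delta_\ell=\cP(\tilde y_\ell)-\cP(y_\ell)$.
\end{definition}

The sign function ignores positive scaling, so the embedded network never has
to carry out the normalization. The problem is to bound $\|\delta_L\|_2$ in
terms of the hyperdimensions $N_\ell$, under the following hypothesis.

\begin{definition}[Near-isometric layer]\label{def:iso}
Let $\beta>0$ and $\eps\in[0,1)$. A matrix $W\in\R^{n\times p}$ with unit rows
is $(\beta,\eps)$-near-isometric if the map $F(u)=\beta^{-1/2}\ASU(Wu)$
satisfies
\begin{equation}\label{eq:iso}
\Big|\,\|F(u)-F(v)\|_2^2-\|u-v\|_2^2\,\Big|\le\eps
\qquad\text{for all }u,v\in\eS^{p-1}.
\end{equation}
\end{definition}

In \cite{gnet}, such a matrix is called consistent with near isometry of $\ASU$
in $\eS^{p-1}$.

\section{Main Idea}\label{sec:idea}
The two networks are linked by a classical identity.

\begin{lemma}[Grothendieck's identity]\label{lem:groth}
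If $u,v\in\eS^{p-1}$ and $g\in\R^p$ is Gaussian, then
$\EE[\sign(g^\top u)\sign(g^\top v)]=\frac2\pi\arcsin(u^\top v)$.
\end{lemma}

After rescaling, an embedded layer with input $u$ therefore outputs a noisy
version $z$ of $F(u)$, while the G-Net layer with input $v$ outputs $F(v)$. We
must compare $\cP(z)$ with $\cP(F(v))$.

The key point is that $F$ is odd. Testing \eqref{eq:iso} on the antipodal pair
$u,-u$ shows that $F(u)$ lies within $\eps/4$ of the unit sphere. Both $F(v)$
and $z$ are thus almost normalized already, and we can follow the path
\[
\cP(z)\ \longrightarrow\ z\ \longrightarrow\ F(u)\ \longrightarrow\ F(v)\
\longrightarrow\ \cP(F(v)).
\]
The third leg has length at most $\|u-v\|_2+\sqrt\eps$. The bounds for the other
three legs involve only $\eps$ and the noise. Hence the inherited error
$\|u-v\|_2$ passes through the layer with coefficient one, which is the content
of the main theorem.

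A second observation handles random weights. For unit vectors $w$ and $u$ we
have $(w^\top u)^4\le(w^\top u)^2$. The moment estimate that controls the linear
part of the arcsine therefore controls its nonlinear remainder as well.

\section{Consistency of a G-Net and Its Embedding}\label{sec:results}
We begin with one layer. Let $W\in\R^{n\times p}$ have unit rows $w_i^\top$, let
$x\in\eS^{p-1}$, let $G\in\R^{N\times p}$ be Gaussian, and set
\begin{equation}\label{eq:layer}
\mu=\ASU(Wx),\qquad \tilde\mu=\frac1N\,\Sign(WG^\top)\,\Sign(Gx).
\end{equation}

\begin{theorem}[ASU and RASU layers]\label{th:layer}
For every $c>0$, with probability exceeding $1-e^{-c}$,
\[
\|\texttt{ReLU}(\tilde\mu)-\texttt{RASU}(Wx)\|_2\le\|\tilde\mu-\mu\|_2
\le\sqrt{\frac{2(c+\log2)\,n}{N}}.
\]
\end{theorem}

The bound in \cite[Theorem 4.1]{gnet} has $\log 2n$ in place of $\log2$, and the
logarithm is attributed there to sharing one matrix $G$ among all rows of $W$.
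Theorem~\ref{th:layer} shows that $N=\mathcal O(n/\eps^2)$ gives discrepancy
$\eps$ even with a shared matrix. The result for TASU layers follows directly,
although the main theorem does not need it.

\begin{theorem}[TASU layers]\label{th:tasu}
Suppose that $|w_i^\top x|\ge\ell_{\min}>0$ for all $i$. Let $c>0$,
$0<\eps\le\sqrt n$, and
\begin{equation}\label{eq:tasu}
\kappa\ge\frac{\pi}{2\ell_{\min}}\log\frac{4\sqrt n}{\eps},\qquad
N\ge\frac{32(c+\log2)\,n}{\ell_{\min}^2\,\eps^2}.
\end{equation}
Then $\|\Sign(\tilde\mu)-\texttt{TASU}_\kappa(Wx)\|_2\le\eps$ with probability
exceeding $1-e^{-c}$.
\end{theorem}

Since $\kappa\ell_{\min}\ge\frac\pi2\log4>2$, our condition on $N$ follows from
the condition $N\ge8(c+\log2n)n\kappa^2/\eps^2$ of \cite[Theorem 4.2]{gnet}.

\subsection{Network Consistency}
We now state the main theorem.

\begin{theorem}[Network consistency]\label{th:net}
In Definition~\ref{def:net}, suppose that each $W_\ell$ is
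$(\beta_\ell,\eps_\ell)$-near-isometric, and put $m_\ell=\min\{n_\ell,2\}$. For
every $c>0$, with probability exceeding $1-Le^{-c}$,
\begin{equation}\label{eq:main}
\|\delta_L\|_2\le\sum_{\ell=1}^L\left(
\sqrt{\frac{8(c+\log m_\ell)\,n_\ell}{N_\ell\beta_\ell}}
+\frac32\sqrt{\eps_\ell}\right).
\end{equation}
\end{theorem}

Comparing term by term, the right-hand side of \eqref{eq:main} is at most
\[
3\sum_{\ell=1}^L\left(
\sqrt{\frac{(c+\log n_\ell)\,n_\ell}{N_\ell\beta_\ell(1-\eps_\ell)}}
+\sqrt{\frac{\eps_\ell}{1+\eps_\ell}}\right).
\]
This gives \cite[Theorem 4.3]{gnet} with the same hypotheses, the same
probability, and the explicit constant $c'=3$. The last result establishes the
near-isometry inequality for random weights, on the whole unit ball.

\begin{theorem}[Random weights]\label{th:iso}
Let $n,p\ge1$, and let $W\in\R^{n\times p}$ have rows $g_i^\top/\|g_i\|_2$, where
the $g_i$ are independent Gaussian vectors. Put
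$\rho=\sqrt p/(\sqrt n+\sqrt p)$. With probability exceeding $1-4e^{-p}$,
simultaneously for all $x,y\in\B_2^p$,
\begin{equation}\label{eq:random}
-c_l\,\rho\ \le\ \frac{\pi^2\rho^2}{4}\|\ASU(Wx)-\ASU(Wy)\|_2^2-\|x-y\|_2^2
\ \le\ c_u\left(\rho+\frac{(1-\rho)^2}{p}\right),
\end{equation}
where $c_l$ and $c_u$ are absolute constants.
\end{theorem}

The factor $\pi^2\rho^2/4$ and the lower bound are those of
\cite[Theorem 4.4]{gnet}. The upper bound there is
$c_u\big(\rho+\frac{n+p^2}{p(\sqrt n+\sqrt p)^2}\big)$, which is at least ours
because $(1-\rho)^2=n/(\sqrt n+\sqrt p)^2$. The assumption $n\gtrsim p\ge27$ of
\cite{gnet} is not needed.

\section{Concluding Discussion}\label{sec:discussion}

\paragraph{Comparison with the Original Proof of the Main Theorem.}
The proof in \cite[Appendix G]{gnet} uses a polarization lemma, a perturbation
lemma for normalized vectors, and a distance bound for the normalized layer. The
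last of these estimates a quotient by enlarging its denominator, a step that
needs a nonnegative numerator. Here the single display \eqref{eq:step} replaces
all three. It contains no inner product and no quotient, which is also why the
factor $(1-\eps_\ell)^{-1}$ disappears. The original layer bound already has a
short proof, by Hoeffding's inequality and a union bound. Ours has about the
same length and uses Jensen's inequality instead of the union bound.

\paragraph{Comparison for Random Weights.}
The proof in \cite[Appendix H]{gnet} uses eight lemmas. Its ingredients include
a quoted singular value theorem, a quoted arcsine inequality, a tail bound
obtained from the $F$-distribution and the incomplete beta function, and an
induction on integrals with numerically checked base cases.
Section~\ref{app:iso} needs none of these. One moment bound and one finite set
of test vectors treat the quadratic and quartic terms together.

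\paragraph{Limitations.}
As in \cite{gnet}, the network bound concerns a fixed input and ASU layers, and
its terms $\sqrt{\eps_\ell}$ do not decrease with $N_\ell$. Our argument uses
oddness, so it does not directly cover cascades of RASU layers. We have not
optimized constants, and we do not revisit the Rademacher embeddings of
\cite[Section 5]{gnet}.

\begin{thebibliography}{99}
\bibitem{gnet} A.~Aghasi, N.~F. Marshall, S.~Pourmand, and W.~D. Whiting.
G-Net: A provably easy construction of high-accuracy random binary neural
networks. In \emph{NeurIPS}, 2025. arXiv:2511.21063.

\bibitem{charikar} M.~Charikar. Similarity estimation techniques from rounding
algorithms. In \emph{STOC}, 2002.

\bibitem{dunkl} C.~F. Dunkl and K.~S. Williams. A simple norm inequality.
\emph{Amer. Math. Monthly}, 71:53--54, 1964.

\bibitem{gw} M.~X. Goemans and D.~P. Williamson. Improved approximation
algorithms for maximum cut and satisfiability problems using semidefinite
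programming. \emph{J. ACM}, 42:1115--1145, 1995.

\bibitem{guedon} O.~Gu\'edon and M.~Rudelson. $L_p$-moments of random vectors
via majorizing measures. \emph{Adv. Math.}, 208:798--823, 2007.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{kanerva} P.~Kanerva. Hyperdimensional computing: An introduction to
computing in distributed representation with high-dimensional random vectors.
\emph{Cognitive Computation}, 1:139--159, 2009.

\bibitem{kleyko} D.~Kleyko, D.~A. Rachkovskij, E.~Osipov, and A.~Rahimi. A survey
on hyperdimensional computing aka vector symbolic architectures, Part I.
\emph{ACM Computing Surveys}, 55(6), 2022.

\bibitem{oymak} S.~Oymak and B.~Recht. Near-optimal bounds for binary embeddings
of arbitrary sets. arXiv:1512.04433, 2015.

\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of
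martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem{thomas} A.~Thomas, S.~Dasgupta, and T.~Rosing. A theoretical
perspective on hyperdimensional computing. \emph{J. Artificial Intelligence
Res.}, 72:215--249, 2021.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.

\bibitem{zajkowski} K.~Zajkowski. Bounds on tail probabilities for quadratic
forms in dependent sub-gaussian random variables. arXiv:1809.08569, 2018.
\end{thebibliography}

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:groth}}
\begin{proof}
We recall the standard argument. Let $\alpha=\arccos(u^\top v)$. By rotation
invariance, the hyperplane $g^\perp$ separates $u$ from $v$ with probability
$\alpha/\pi$. The expectation is therefore
$1-2\alpha/\pi=\frac2\pi\arcsin(u^\top v)$.
\end{proof}

\section{Proof of Theorem \ref{th:layer}}
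\begin{tcolorbox}[colback=teal!20]
\textbf{Theorem \ref{th:layer}.} With $\mu,\tilde\mu$ as in \eqref{eq:layer} and
$c>0$, with probability exceeding $1-e^{-c}$,
\[
\|\texttt{ReLU}(\tilde\mu)-\texttt{RASU}(Wx)\|_2\le\|\tilde\mu-\mu\|_2
\le\sqrt{2(c+\log2)\,n/N}.
\]
\end{tcolorbox}

\begin{proof}
The first inequality holds because $\texttt{ReLU}$ is $1$-Lipschitz. By
Lemma~\ref{lem:groth}, $\tilde\mu_i$ is the average of $N$ independent signs
with mean $\mu_i$. The logarithmic moment generating function
$\psi(\lambda)=\log(\cosh\lambda+\mu_i\sinh\lambda)$ of one such sign has
$\psi''=1-(\psi')^2\le1$, so $\psi(\lambda)\le\mu_i\lambda+\lambda^2/2$ (this is
Hoeffding's lemma). Hence
$\EE e^{\lambda(\tilde\mu_i-\mu_i)}\le e^{\lambda^2/(2N)}$ for all
$\lambda\in\R$.

Put $\xi=\|\tilde\mu-\mu\|_2/\sqrt n$. The function
$s\mapsto\cosh(\lambda\sqrt s)$ is a power series with nonnegative coefficients,
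so it is convex on $[0,\infty)$. Thus
\[
\EE\cosh(\lambda\xi)\le\frac1n\sum_{i=1}^n
\EE\cosh\big(\lambda(\tilde\mu_i-\mu_i)\big)\le e^{\lambda^2/(2N)}.
\]
For $t>0$, Markov's inequality with $\lambda=Nt$ gives
$\PP\{\xi\ge t\}\le e^{Nt^2/2}/\cosh(Nt^2)<2e^{-Nt^2/2}$. Take
$t^2=2(c+\log2)/N$.
\end{proof}

\section{Proof of Theorem \ref{th:tasu}}
\begin{tcolorbox}[colback=teal!20]
\textbf{Theorem \ref{th:tasu}.} If $|w_i^\top x|\ge\ell_{\min}>0$ for all $i$,
$0<\eps\le\sqrt n$, and \eqref{eq:tasu} holds, then
$\|\Sign(\tilde\mu)-\texttt{TASU}_\kappa(Wx)\|_2\le\eps$ with probability
exceeding $1-e^{-c}$.
\end{tcolorbox}

\begin{proof}
Let $\gamma=2\ell_{\min}/\pi$, so that $|\mu_i|\ge\gamma$. The signs of
$\tilde\mu_i$ and $\mu_i$ can differ only if $|\tilde\mu_i-\mu_i|\ge\gamma$. On
the event of Theorem~\ref{th:layer}, it follows that
\[
\|\Sign(\tilde\mu)-\Sign(\mu)\|_2\le\frac2\gamma\|\tilde\mu-\mu\|_2
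\le\frac{\pi\eps}{4}.
\]
Since $1-\tanh t\le2e^{-2t}$, we also have
\[
\|\Sign(\mu)-\texttt{TASU}_\kappa(Wx)\|_2\le2\sqrt n\,e^{-2\kappa\gamma}
\le\frac{\eps^2}{8\sqrt n}\le\frac\eps8.
\]
The claim follows from $\pi/4+1/8<1$.
\end{proof}

\section{Proof of Theorem \ref{th:net}}\label{app:net}
\begin{tcolorbox}[colback=teal!20]
\textbf{Theorem \ref{th:net}.} If each $W_\ell$ is
$(\beta_\ell,\eps_\ell)$-near-isometric, $m_\ell=\min\{n_\ell,2\}$, and $c>0$,
then with probability exceeding $1-Le^{-c}$,
\[
\|\delta_L\|_2\le\sum_{\ell=1}^L\left(
\sqrt{\frac{8(c+\log m_\ell)\,n_\ell}{N_\ell\beta_\ell}}
+\frac32\sqrt{\eps_\ell}\right).
\]
\end{tcolorbox}

\begin{proof}
Fix $\ell$ and let $F(u)=\beta_\ell^{-1/2}\ASU(W_\ell u)$. Since $F$ is odd,
taking $v=-u$ in \eqref{eq:iso} gives, for every unit vector $u$,
\begin{equation}\label{eq:shell}
\big|\|F(u)\|_2-1\big|\le\big|\|F(u)\|_2^2-1\big|\le\eps_\ell/4.
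\end{equation}
Set
\[
z=\frac{\tilde y_\ell}{N_\ell\sqrt{\beta_\ell}},\qquad
a=F\big(\cP(\tilde y_{\ell-1})\big),\qquad
b=F\big(\cP(y_{\ell-1})\big),\qquad
\eta_\ell=\|z-a\|_2,
\]
so that $\delta_\ell=\cP(z)-\cP(b)$. Normalization moves any vector $y$ by
exactly $\big|\|y\|_2-1\big|$. By \eqref{eq:shell}, it moves $b$ by at most
$\eps_\ell/4$ and $z$ by at most $\eta_\ell+\eps_\ell/4$. Bounding $\|a-b\|_2$
by \eqref{eq:iso}, we obtain
\begin{equation}\label{eq:step}
\begin{aligned}
\|\delta_\ell\|_2
&\le\|\cP(z)-z\|_2+\|z-a\|_2+\|a-b\|_2+\|b-\cP(b)\|_2\\
&\le\Big(\eta_\ell+\frac{\eps_\ell}4\Big)+\eta_\ell
+\big(\|\delta_{\ell-1}\|_2+\sqrt{\eps_\ell}\big)+\frac{\eps_\ell}4
\ \le\ \|\delta_{\ell-1}\|_2+2\eta_\ell+\frac32\sqrt{\eps_\ell}.
\end{aligned}
\end{equation}

If $n_\ell\ge2$, condition on $\tilde y_{\ell-1}$, which is independent of
$G_\ell$. Theorem~\ref{th:layer} gives
\begin{equation}\label{eq:noise}
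\eta_\ell\le\sqrt{\frac{2(c+\log m_\ell)\,n_\ell}{N_\ell\beta_\ell}}
\end{equation}
with probability exceeding $1-e^{-c}$. If $n_\ell=1$, then $W_\ell$ is the
$1\times1$ matrix $\pm1$, because \eqref{eq:shell} forces its kernel to be
trivial. In that case $\eta_\ell=0$ almost surely, and \eqref{eq:noise} holds as
well. Take a union bound over $\ell$ and sum \eqref{eq:step}, starting from
$\delta_0=0$.
\end{proof}

\paragraph{Vanishing Outputs.}
By \eqref{eq:shell}, $y_\ell$ is never zero. The integer vector $\tilde y_\ell$
can be zero, and its normalization is then undefined in \cite{gnet}. The
convention for this case does not matter. Indeed, $\tilde y_\ell=0$ forces
$\eta_\ell\ge1-\eps_\ell/4$, and so $2\eta_\ell+\frac32\sqrt{\eps_\ell}\ge2$. On
the event that \eqref{eq:noise} holds for all $\ell$, either no output vanishes,
or the right-hand side of \eqref{eq:main} is at least the diameter of the unit
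ball.

\section{Proof of Theorem \ref{th:iso}}\label{app:iso}
\begin{tcolorbox}[colback=teal!20]
\textbf{Theorem \ref{th:iso}.} Let $W\in\R^{n\times p}$ have independent
normalized Gaussian rows, and let $\rho=\sqrt p/(\sqrt n+\sqrt p)$. With
probability exceeding $1-4e^{-p}$, for all $x,y\in\B_2^p$,
\[
-c_l\,\rho\le\frac{\pi^2\rho^2}{4}\|\ASU(Wx)-\ASU(Wy)\|_2^2-\|x-y\|_2^2
\le c_u\left(\rho+\frac{(1-\rho)^2}{p}\right).
\]
\end{tcolorbox}

\begin{proof}
The proof has three steps. We use the identity $n\rho^2=p(1-\rho)^2$ throughout.

\medskip\noindent\textbf{-- Step 1. Removing the Arcsine.}
The Taylor series of $\arcsin t-t$ starts at $t^3$, and its coefficients are
nonnegative with sum $\pi/2-1<1$. Thus $|\arcsin t-t|\le|t|^3$ on $[-1,1]$. Also
$\arcsin'\ge1$. For $s,t\in[-1,1]$ and $m=\max\{|s|,|t|\}$, this gives
\[
(s-t)^2\le(\arcsin s-\arcsin t)^2\le\big(|s-t|+2m^3\big)^2\le(s-t)^2+12m^4,
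\]
where we used $|s-t|\le2m$ and $m\le1$. Summing over the rows of $W$,
\begin{equation}\label{eq:reduce}
0\le\frac{\pi^2}4\|\ASU(Wx)-\ASU(Wy)\|_2^2-\|W(x-y)\|_2^2
\le12\big(\|Wx\|_4^4+\|Wy\|_4^4\big).
\end{equation}

\medskip\noindent\textbf{-- Step 2. One Estimate for Both Terms.}
Fix $u,v\in\eS^{p-1}$, and let $w=g/\|g\|_2$ with $g$ Gaussian. The length
$\|g\|_2$ is independent of $w$, and $\EE\|g\|_2^{2k}\ge p^k$ by Jensen's
inequality. Hence, for integers $k\ge1$,
\[
p^k\,\EE(w^\top u)^{2k}\le\EE(g^\top u)^{2k}=(2k-1)!!\le2^{k-1}k!.
\]
Let $X$ be either $p(w^\top u)(w^\top v)$, whose mean is $u^\top v$ by symmetry,
or $p(w^\top u)^4$, whose mean is at most $3/p$ by the case $k=2$. In both cases
$\EE|X|^k\le2^{k-1}k!$. This follows from the Cauchy--Schwarz inequality in the
first case, and from $(w^\top u)^4\le(w^\top u)^2$ in the second. So for
$|\lambda|\le1/4$,
\[
\EE e^{\lambda X}\le1+\lambda\EE X+\sum_{k\ge2}2^{k-1}|\lambda|^k
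\le\exp\big(\lambda\EE X+4\lambda^2\big).
\]
Let $X_1,\ldots,X_n$ be the independent copies of $X$ given by the rows of $W$.
The exponential Markov inequality with $\lambda=\pm\rho/4$ yields
\begin{equation}\label{eq:tail}
\PP\left\{\frac{\rho^2}{p}\Big|\sum_{i=1}^n(X_i-\EE X)\Big|\ge16\rho\right\}
\le2\exp\Big(\frac{n\rho^2}{4}-4p\Big)\le2e^{-15p/4}.
\end{equation}

\medskip\noindent\textbf{-- Step 3. Passing to the Ball.}
Let $V\subseteq\eS^{p-1}$ be a maximal set with pairwise distances greater than
$1$. The balls of radius $1/2$ around its points are disjoint and lie in
$\frac32\B_2^p$, so $|V|\le3^p$. By maximality, every unit vector $\theta$ has
some $v\in V$ with $\|\theta-v\|_2\le1$, that is, $\theta^\top v\ge1/2$. No
hyperplane can therefore strictly separate a point of $\B_2^p$ from $2\conv V$,
so $\B_2^p\subseteq2\conv V$.

Apply \eqref{eq:tail} to both choices of $X$ and all $u,v\in V$. The total
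failure probability is at most $2(9^p+3^p)e^{-15p/4}<4e^{-p}$. Outside this
event, since $0\le1-(1-\rho)^2\le2\rho$, all $u,v\in V$ satisfy
\[
\big|\rho^2\langle Wu,Wv\rangle-u^\top v\big|\le18\rho,\qquad
\rho^2\|Wu\|_4^4\le16\rho+\frac{3(1-\rho)^2}{p}.
\]
The left-hand sides are convex in each variable separately, so both bounds
extend to all $u,v\in\conv V$. For $x,y\in\B_2^p$, use the first with
$u=v=(x-y)/4$, and the second with $u=x/2$ and $u=y/2$:
\begin{gather*}
\big|\rho^2\|W(x-y)\|_2^2-\|x-y\|_2^2\big|\le288\rho,\\
\rho^2\big(\|Wx\|_4^4+\|Wy\|_4^4\big)\le512\rho+\frac{96(1-\rho)^2}{p}.
\end{gather*}
Multiplying \eqref{eq:reduce} by $\rho^2$ and inserting these two bounds proves
\eqref{eq:random}, with $c_l=288$ and $c_u=288+12\cdot512$.
\end{proof}

\end{document}
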